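# Recovering the Population Behind a Regression with Unknown Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

In truncated linear regression, a pair $(x,y)$ is recorded only if $y$ lands in a survival set $S^\star$. Kouridakis, Mehrotra, Kalavasis and Caramanis learn the regressor $w^\star\in\mathbb R^d$ in polynomial time when $S^\star$ is an unknown union of $k$ intervals and the features have an unknown sub-Gaussian distribution. Knowing $w^\star$ and $S^\star$, however, does not tell us how much data was deleted or what it looked like.

In the same model, we estimate the deleted fraction, the untruncated law of $y$, and any bounded statistic of the untruncated population to accuracy $\varepsilon$. If at least one of $d,k$ is polynomial in $1/\varepsilon$, the number of samples is
$$\Big(\varepsilon^{-\max\{2,\,1+\kappa\}}+\sqrt k\,\varepsilon^{-3/2}+\min\Big\{d,\ \varepsilon^{-\frac{2\log\log(1/\varepsilon)}{\log(1+2/\kappa)}}\Big\}\Big)^{1+o(1)},$$
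where $\kappa$ is a signal-to-noise ratio. We prove a matching lower bound, already for the deleted fraction. The dimension thus enters additively and only up to a cap, so the population can be recovered from far too few samples to estimate $w^\star$. The running time is polynomial in the size of the input.

## 1 Introduction

Data that have passed through a filter carry no record of what the filter removed. Truncation is the basic example: an observation is kept if it falls in a survival set, and is otherwise lost without being counted. It has long been studied in econometrics [HW77] and astronomy [Woo85], and more recently in learning theory [DGTZ18].

We consider *truncated linear regression*. A feature vector $x\in\mathbb R^d$ is drawn from a distribution $\mathcal D$, and the response is $y=\langle w^\star,x\rangle+\xi$ with $\xi\sim\mathcal N(0,1)$. We call the law $\mathcal P$ of $(x,y)$ the *population*. The learner sees draws from $\mathcal P$ conditioned on $y\in S^\star$, and knows none of $w^\star$, $S^\star$ and $\mathcal D$.

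Think of a survey that records a star only when its brightness lies in certain ranges. The regressor describes how brightness depends on the other properties of a star. A census asks how many stars were missed, how brightness is distributed over all stars, and what share of them is of a given type. These are questions about $\mathcal P$ and about the survival probability $\alpha^\star=\mathcal P(y\in S^\star)$.

**Prior Work.** Daskalakis, Gouleakis, Tzamos and Zampetakis [DGTZ19] learn $w^\star$ efficiently when $S^\star$ is known. Suppose instead that $S^\star$ is an unknown union of $k$ intervals. If $\mathcal D$ is Gaussian, then so is $\mathcal P$, and estimating its parameters recovers it. Lee, Mehrotra and Zampetakis [LMZ24] do this in time $d^{\mathrm{poly}(k/\varepsilon)}$, and Vári-Kakas and Wiedmer [VW26] in time $d^{O(k)}/\varepsilon^2$.

Kouridakis, Mehrotra, Kalavasis and Caramanis [KMKC26] allow any sub-Gaussian $\mathcal D$ and learn $w^\star$ from $k(d/\varepsilon)^{O(1)}$ samples. In their model the population is an infinite-dimensional unknown. They work with the observed feature distribution throughout, and estimate neither $\mathcal P$ nor $\alpha^\star$.

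> **Main Question.** How many truncated samples are needed to tell how much data was deleted and what it looked like? Is it necessary to learn $w^\star$ first?

**Our Contributions.** We work under the assumptions of [KMKC26], with known constants $\alpha,\rho\in(0,1)$, $\sigma,R\ge1$ and $\beta\ge0$.

**Assumption 1 (Survival Probability).** $\alpha^\star\ge\alpha$.

**Assumption 2 (Sub-Gaussianity and Boundedness).** $\mathcal D$ is $\sigma$-sub-Gaussian, $\|\mathbb E_{\mathcal D}\,x\|\le\beta$ and $\|w^\star\|\le R$.

**Assumption 3 (Identifiability).** The observed features satisfy $\mathbb E_{\rm obs}[xx^\top]\succeq\rho^2I$.

Of these constants, only the product $\sigma R$ affects the exponents. Define
$$\kappa=\frac{\sigma^2R^2}{2},\qquad p=\max\{2,1+\kappa\},\qquad L=\log\frac1\varepsilon,\qquad \Xi=\exp\Big(\frac{2L\log L}{\log(1+2/\kappa)}\Big).$$

**Theorem 1.1 (Informal; see Theorems 3.1 and 3.2).** *Let $\alpha,\rho$ be small constants, and suppose that $d\le\Xi$ or $k\le\sqrt\Xi$. Estimating $\alpha^\star$ to accuracy $\varepsilon$ has sample complexity $\Psi^{1+o(1)}$, where*
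$$\Psi=\varepsilon^{-p}+\sqrt k\,\varepsilon^{-3/2}+\min\{d,\Xi\}.$$
*The same number of samples gives the untruncated law of $y$ in total variation, and the population mean of any bounded function of $(x,y)$.*

The theorem has three notable consequences.

1. Estimating $w^\star$ to accuracy $\varepsilon$ takes $\Omega(d/\varepsilon^2)$ samples even without truncation. For the population, $d$ and the powers of $1/\varepsilon$ are added rather than multiplied.
2. Beyond $d=\Xi$ the dimension stops mattering. For fixed $k$, the optimal error that holds uniformly over all dimensions is $n^{-(\frac12\log(1+2/\kappa)+o(1))/\log\log n}$. So the sample complexity can be polynomial or dimension-free, but not both.
3. For fixed $d$ and $k$, the error $n^{-1/2+o(1)}$ is attainable exactly when $\kappa\le1$.

**Technical Overview.** We start from the classical estimator and then describe three obstacles.

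**Approach with known $w^\star$ and $S^\star$.** One weights each sample by the inverse of its survival probability given $x$. A point with signal $m=\langle w^\star,x\rangle$ may survive with probability as low as about $e^{-m^2/2}$. An $\varepsilon$ fraction of the population may have $m^2\approx2\kappa L$, and seeing one such point then takes about $\varepsilon^{-1-\kappa}$ samples. This accounts for the first term of $\Psi$.

**Issue I: Integrating over a set without learning it.** We keep only the responses in a window of constant width. This costs nothing in the exponent, and afterwards we need $S^\star$ only through the integrals of smooth functions over it. Near-collisions among the responses reveal the height of their density. Dividing by this height turns the sample into a quadrature rule for the set.

**Issue II: Weighting without an accurate regressor.** Substituting an estimate $t$ for $m$ creates a bias of first order in $m-t$. We instead expand the density of $y$ given $x$ as a fixed Gaussian centered at $t$ times a power series. One truncated response gives nearly unbiased estimates of the first $N$ coefficients. We sum these terms on the whole line, including where no response is ever seen.

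With a rough warm start, a constant $N$ suffices. With $t=0$, the series still converges geometrically, provided the fixed Gaussian is wider than the noise. The right width gives the constant in $\Xi$.

**Issue III: Hiding a regressor that leaks.** For the lower bound, we build two signal laws with different survival probabilities and embed them along a random direction. Comparison with pure noise breaks down at $n\approx\sqrt d$, where the correlation between $x$ and $y$ becomes detectable. We reach $d^{1-o(1)}$ by making both models leak the same low-order information and exchanging their samples one at a time.

### 1.1 Related Works

**Population Size and Inverse Weighting.** Inverse probability weighting is due to Horvitz and Thompson [HT52]. Sanathanan [San77] estimates the size of a truncated sample in parametric models. Woodroofe [Woo85] and He and Yang [HY98] treat truncation by an independent random threshold. Khan and Tamer [KT10] show that covariate tails can make weighted estimators slower than $n^{-1/2}$. Our exponent $1+\kappa$ is an instance of that phenomenon. What we add is its attainment with $w^\star$ and $S^\star$ unknown, together with the dependence on $d$ and $k$.

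**Extrapolation and Gaussian Mixtures.** Polynomial extrapolation is studied for truncated densities in [DKTZ21] and for entire functions in [BDM19]. Kim [Kim14] uses Hermite perturbations in lower bounds for normal mixtures. Rates of the form $n^{-c/\log\log n}$ also arise in [NLBH26], for local features of a mixing law without truncation. Hiding moment-matched laws along a random direction comes from statistical query lower bounds [DKS17]. Our bound holds for all estimators.

**Debiasing and Collisions.** With a warm start, our estimator is orthogonal to high order in the sense of [MSZ18]. It is closest in spirit to the construction of Bonhomme, Jochmans and Weidner [BJW24] for conditional likelihoods of known form. Collision statistics [GR11, BC17] and random-perturbation lower bounds [Pan08] are borrowed from distribution testing.

## 2 Preliminaries and Model

**Notation.** We write $\phi_s$ for the density of $\mathcal N(0,s)$, and $\phi=\phi_1$. The Lebesgue measure of a set $S$ is $|S|$. We put $v_D(s)=(1,s,\dots,s^{D-1})^\top$, with coordinates indexed from $0$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is the $L^1$ norm of a density.

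Positive constants $c,C$ may change from line to line. They depend only on $\alpha,\beta,\rho,\sigma,R$ and on a slack parameter $\gamma$, and never on $d$, $k$ or $\varepsilon$.

**Definition 1 (Truncated Linear Regression Model).** A model is a triple $(\mathcal D,w^\star,S^\star)$ satisfying Assumptions 1–3, where $S^\star$ is a union of at most $k$ intervals and $k$ is known. Samples are i.i.d. from $\mathcal P_{\rm obs}=\mathcal P(\,\cdot\mid y\in S^\star)$.

For functions of one pair $(x,y)$, the symbols $\mathbb E$ and $\Pr$ refer to $\mathcal P$, and $\mathbb E_{\rm obs}$ refers to $\mathcal P_{\rm obs}$. Note that $\mathcal P_{\rm obs}\le\mathcal P/\alpha$. A subscript $y$ denotes the marginal on the response.

**Sub-Gaussianity.** As in [KMKC26], $\sigma$-sub-Gaussian means that $\mathbb E\exp(\langle u,x-\mathbb Ex\rangle^2/\sigma^2)\le2$ for every unit vector $u$. The *signal* $m=\langle w^\star,x\rangle$ therefore has $\mathbb Ee^{(m-\mathbb Em)^2/(2\kappa)}\le2$ and $|\mathbb Em|\le\beta R$. Hence
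$$\mathbb E\,e^{m^2/(2\kappa')}\le C(\kappa')\qquad\text{for every }\kappa'>\kappa.\tag{1}$$

**Definition 2 (Recovery).** An algorithm *$\varepsilon$-recovers the population* if it outputs a number $\hat\alpha$ and a signed measure $\widehat{\mathcal P}$ with the following property. For every model and every measurable $F:\mathbb R^{d+1}\to[-1,1]$, with probability at least $0.9$,
$$|\hat\alpha-\alpha^\star|\le\varepsilon,\qquad \|\widehat{\mathcal P}_y-\mathcal P_y\|_1\le\varepsilon,\qquad\Big|\int F\,d\widehat{\mathcal P}-\mathbb EF\Big|\le\varepsilon .$$

The algorithm is not told $F$. Since $\mathcal D$ has no smoothness, the joint law cannot be learned in total variation even without truncation.

## 3 Our Results

**Theorem 3.1 (Upper Bounds).** *Fix $\alpha,\beta,\rho,\sigma,R$ and $\gamma\in(0,1)$. There is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all $d,k\ge1$, the two variants of Algorithm 1 $\varepsilon$-recover the population from $n$ samples, where*

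*(a) $n\le\varepsilon^{-\gamma}\big(\varepsilon^{-p}+\sqrt k\,\varepsilon^{-3/2}+d\big)$;*

*(b) $n\le\Xi^{\gamma}\big(\Xi+\sqrt k\,\Xi^{3/4}\big)$.*

*Both use $\mathrm{poly}(n,d)$ arithmetic operations and evaluations of elementary functions.*

**Theorem 3.2 (Lower Bound).** *For all $\sigma,R\ge1$ there is $c_0>0$ with the following property. Fix $\alpha,\rho\le c_0$, $\beta\ge0$ and $\gamma\in(0,1)$. There is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all $d,k\ge1$, any estimator that is within $\varepsilon$ of $\alpha^\star$ with probability $0.9$ in every model needs at least $\Psi^{1-\gamma}$ samples.*

Variant (a) matches the lower bound when $d\le\Xi$. Variant (b) matches it when $d>\Xi$ and $k\le\sqrt\Xi$. This gives Theorem 1.1. In the remaining range both $d$ and $k$ are superpolynomial in $1/\varepsilon$. There the theorems still hold, but they need not match.

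> **Algorithm 1: Recovering the population**
>
> *Parameters:* $\zeta,\eta,\nu,T,N,n_3$, chosen in Appendix C.4. Each phase uses fresh samples.
>
> 1. *Phase I.* Compute a $\zeta$-quadrature $\hat\lambda$ (Lemma 3.3).
> 2. *Phase II.* In variant (a), compute $\hat w$ within distance $\eta$ of $w^\star$ (Lemma 3.4). In variant (b), set $\hat w=0$.
> 3. *Phase III.* Draw $n_3$ samples. With the kernel $K$ of (2), form
> $$\widehat{\mathcal Q}=\frac1{n_3}\sum_i\delta_{x_i}\otimes K_{x_i,y_i}(z)\,dz .$$
> 4. Return $\hat\alpha=1/\widehat{\mathcal Q}(\mathbb R^{d+1})$ and $\widehat{\mathcal P}=\hat\alpha\,\widehat{\mathcal Q}$. If any step is undefined, return an arbitrary output.

**Outline of This Section.** Sections 3.1–3.3 state the guarantees of the three phases. Appendix C proves them and derives Theorem 3.1. Appendix D proves Theorem 3.2.

### 3.1 A Quadrature Rule for the Survival Set

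Let $W=[-b,b]$, where $b\ge1$ is the constant of Fact B.1, and let $S=S^\star\cap W$. A positive measure $\hat\lambda$ on $W$ is a *$\zeta$-quadrature* if
$$\Big|\int\psi\,d\hat\lambda-\int_S\psi(y)\,dy\Big|\le\zeta\Big(\sup_W|\psi|+\sup_W|\psi'|\Big)\qquad\text{for all }\psi\in C^1(W).$$

**Lemma 3.3 (Quadrature).** *Fix $\gamma\in(0,1)$. For small enough $\zeta$, a finitely supported $\zeta$-quadrature can be computed from $\lceil\zeta^{-\gamma}(\zeta^{-2}+\sqrt k\,\zeta^{-3/2})\rceil$ responses, with probability $0.99$.*

### 3.2 Finding a Warm Start

Projected stochastic gradient descent on the truncated likelihood [DGTZ19] uses the survival set only through integrals, which the quadrature supplies.

**Lemma 3.4 (Warm Start).** *Let $\eta\in(0,1)$ and $\zeta\le c\eta$. Given a $\zeta$-quadrature and $Cd/\eta^2$ samples, one can compute $\hat w$ such that $\|\hat w-w^\star\|\le\eta$ with probability $0.99$.*

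### 3.3 Extrapolating a Single Sample

Fix $\hat w$, numbers $\nu>0$ and $T\ge0$, and an integer $N\ge1$. Put
$$t=\langle\hat w,x\rangle,\qquad\Delta=m-t,\qquad r=\frac{\nu}{2+\nu},\qquad g=\phi_{1+r},\qquad U=T+b+1 .$$
Let $\widehat H_t=\int v_{2N}(y-t)v_{2N}(y-t)^\top d\hat\lambda(y)$. We replace the response of a sample $(x,y)$ by the signed density
$$K_{x,y}(z)=\mathbf 1\{y\in W,\ |t|\le T\}\ \frac{g(z-t)}{g(y-t)}\sum_{j<N}\big[\widehat H_t^{-1}v_{2N}(y-t)\big]_j\,(z-t)^j.\tag{2}$$
We solve for $2N$ coefficients but keep only $N$. This makes the fitting error negligible despite the poor conditioning of $\widehat H_t$.

To measure the size of $K$, define the Hilbert norm $\|\psi\|_*^2=4\int(1+z^2)\psi(z)^2dz$. By Cauchy–Schwarz, $\|\psi\|_1\le\|\psi\|_*$.

**Proposition 3.5 (Extrapolation).** *There is a constant $C_1$, independent of $\hat w,\nu,T,N$, with the following property. Suppose that $N\ge2rU^2$ and that $\hat\lambda$ is a $\zeta$-quadrature with $\zeta\le U^{-C_1N}$. Then, for every $x$ with $|t|\le T$,*
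$$\Big\|\int_{S^\star}K_{x,y}(\cdot)\,\phi(y-m)\,dy-\phi(\cdot-m)\Big\|_1\le e^{\Delta^2/(2\nu)}\,\mathcal B,$$
*where*
$$\mathcal B=\frac{2r^{N/2}}{1-\sqrt r}+U^{C_1N}\Big(\zeta\sqrt{N!}+\frac{r^N}{\sqrt{N!}}\Big).$$
*Moreover, $\|K_{x,y}\|_*\le U^{C_1N}\sqrt{N!}\;e^{(y-t)^2/2}$ for every $y$.*

In words, averaging $K$ over the surviving responses reproduces the whole untruncated law of $y$ given $x$.

## 4 Conclusion

In the model of [KMKC26], the deleted part of the population can be counted and described, and in high dimension this is much cheaper than learning the regressor.

Several questions remain. Our bounds leave a gap when $d>\Xi$ and $k>\sqrt\Xi$ hold together. We have not determined the lower-order factors, and our constants are large. Finally, the hard instances of Theorem 3.2 have bounded survival sets, so the dimension-free rate may be better for a half-line.

## A Large Signals

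The bound of [KMKC26] for $w^\star$ is polynomial in $R$, whereas $R$ appears in our exponents. No bound polynomial in $R$ is possible for the population, even at constant accuracy.

**Proposition A.1.** *Let $d=k=1$, $\alpha=\rho=1/2$, $\sigma=2$, $\beta=1$ and $R\ge1$. Estimating $\alpha^\star$ within $0.1$ with probability $0.9$ needs more than $e^{R^2/2}$ samples, even if $w^\star$ and $S^\star$ are known.*

*Proof.* Take $w^\star=R$ and $S^\star=(-\infty,0]$. If $x=-1$ always, then $\alpha^\star\ge0.84$. If $x$ is uniform on $\{\pm1\}$, then $\alpha^\star=1/2$. The two observed laws are at total variation distance $\Pr[\xi\le-R]\le\frac12e^{-R^2/2}$. For $n\le e^{R^2/2}$, the laws of $n$ samples are therefore within $1/2$. A successful estimator would force their distance to be at least $0.8$. ∎

## B Additional Preliminaries

### B.1 Useful Results from Previous Works

**Hermite polynomials.** Define $\mathrm{He}_j$ by $e^{zs-s^2/2}=\sum_j\mathrm{He}_j(z)s^j/j!$. Cramér's inequality, in the form of [Ind61], states that for real $z$,
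$$|\mathrm{He}_j(z)|\le\sqrt{j!}\;e^{z^2/4}.\tag{3}$$
Let $Z,Z'$ be jointly Gaussian and standard, with correlation $\varrho$. The generating function gives
$$\mathbb E[\mathrm{He}_i(Z)\mathrm{He}_j(Z')]=\mathbf 1\{i=j\}\,j!\,\varrho^j,\tag{4}$$
and, for even $N$,
$$\mathbb E[\mathrm{He}_N(Z)e^{sZ}]=s^Ne^{s^2/2},\qquad\mathbb E\,\mathrm{He}_N(\sqrt{1+r}\,Z)=r^{N/2}(N-1)!!.\tag{5}$$
We also use $\mathbb E|Z|^j\le(j-1)!!\le\sqrt{j!}$.

**Polynomial inequalities** [BE95]. Let $P$ have degree at most $D$. Remez's inequality gives $\sup_I|P|\le(4|I|/|E|)^D\sup_E|P|$ for a measurable subset $E$ of an interval $I$. Bernstein's growth inequality gives $|P(z)|\le(1+\sqrt2)^D\sup_{[-1,1]}|P|$ for complex $z$ with $|z|=1$.

**Concentration.** The empirical distribution function of $n$ i.i.d. points is uniformly within $s$ of the true one, except with probability $2e^{-2ns^2}$ [Mas90]. If $u$ is uniform on the unit sphere of $\mathbb R^d$ and $u'$ is a fixed unit vector, then $\Pr[|\langle u,u'\rangle|>s]\le2e^{-ds^2/2}$ [Bal97].

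### B.2 Useful Facts

Let $f(z)=\mathbb E[\phi(z-m)]/\alpha^\star$. The observed responses have density $f\mathbf 1_{S^\star}$.

**Fact B.1.** *For a large enough constant $b\ge1$, with $W=[-b,b]$ and $S=S^\star\cap W$:*

1. *$|S|\ge\alpha$.*
2. *$f\ge c$ on $W$, and $|f^{(j)}|\le\sqrt{j!}/\alpha$ on $\mathbb R$ for all $j\ge0$.*
3. *For every unit vector $u$ and every $w$ with $\|w\|\le R$,*
$$\mathbb E_{\rm obs}\big[\langle u,x\rangle^2\,\mathbf 1\{y,\ m,\ \langle w,x\rangle\in W\}\big]\ge\rho^2/2.$$

*Proof.* The fourth moments of $y$, $m$, $\langle w,x\rangle$ and $\langle u,x\rangle$ are at most $C$ under $\mathcal P$, and hence under $\mathcal P_{\rm obs}$. So each of the first three leaves $W$ with probability at most $C/b^2$.

For large $b$ this gives $\Pr[y\in S]\ge\alpha/2$. The density of $\mathcal P_y$ is at most $1/2$, which proves item 1. It also gives $\Pr[m\in W]\ge1/2$, so $f\ge\phi(2b)/2$ on $W$. The derivative bound follows from $|\phi^{(j)}|=|\mathrm{He}_j|\,\phi$ and (3). For item 3, Cauchy–Schwarz shows that the indicator removes at most $C/b$ from $\mathbb E_{\rm obs}\langle u,x\rangle^2\ge\rho^2$. ∎

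**Lemma B.2.** *For all $D\ge1$ and $t\in\mathbb R$,*
$$\int_Sv_D(y-t)v_D(y-t)^\top dy\ \succeq\ (2+|t|)^{-CD}I.$$

*Proof.* For a unit vector $a$, let $P(y)=\sum_ja_j(y-t)^j$ and $M=\int_SP^2$. By Markov's inequality, $P^2\le2M/\alpha$ on a subset of $S$ of measure at least $\alpha/2$. Remez's inequality then gives $\sup_W|P|\le C^D\sqrt M$.

By Bernstein's inequality and Cauchy's estimate, every monomial coefficient of $P$ is at most $C^D\sqrt M$ in absolute value. Hence $|\sum_ja_jz^j|=|P(z+t)|\le(2+|t|)^{CD}\sqrt M$ for $|z|=1$. The mean square of the left side over the circle is $1$. ∎

## C Detailed Proof of the Upper Bounds (Theorem 3.1)

### C.1 Proof of Lemma 3.3 (Quadrature)

Put $\tau=\zeta^{1+\gamma/2}$ and $h=\tau/k$. The sample size satisfies $n\ge\tau^{-2}+\sqrt k\,\tau^{-3/2}$. Let $D$ be the least integer with $b^D/\sqrt{D!}\le\tau$. Then $D=o(\log(1/\tau))$, so $C^D=\tau^{-o(1)}$ for every constant $C$.

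With $v=v_D\mathbf 1_W$, define $A=\int_Svv^\top f$ and $B=\int_Svf^2$. Their estimates are
$$\widehat A=\frac1n\sum_iv(y_i)v(y_i)^\top,\qquad\widehat B=\frac1{n(n-1)}\sum_{i\ne j}v(y_i)\,\frac{\mathbf 1\{|y_i-y_j|\le h\}}{2h}.$$
The algorithm computes
$$\hat f=\langle\widehat A^{-1}\widehat B,\,v\rangle,\qquad\hat\lambda=\frac1n\sum_{i:\,y_i\in W}\frac{\delta_{y_i}}{\hat f(y_i)}.$$

**The collision statistic.** We have
$$\mathbb E\widehat B=\int_Sv(y)f(y)\Big[\frac1{2h}\int_{y-h}^{y+h}f\mathbf 1_{S^\star}\Big]dy.$$
The bracket is always at most $C$. It equals $f(y)+O(h)$ unless $y$ is within $h$ of one of the at most $2k$ endpoints of $S^\star$. So $\|\mathbb E\widehat B-B\|\le C^Dkh=C^D\tau$.

In any coordinate, a summand of $\widehat B$ has second moment at most $C^D/h$. Two summands sharing exactly one index are independent given the shared point, and their conditional means are at most $C^D$ in absolute value. Summands with disjoint indices are independent. The variance is therefore at most
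$$C^D\Big(\frac1n+\frac1{n^2h}\Big)\le C^D\tau^2.$$
The entries of $\widehat A$ are unbiased, with variance at most $C^D/n$. By Chebyshev's inequality, $\|\widehat A-A\|+\|\widehat B-B\|\le C^D\tau$ with probability $0.995$.

**The density.** Let $a$ list the first $D$ Taylor coefficients of $f$ at $0$. By Fact B.1, $\|a\|\le C$ and $|f-\langle a,v\rangle|\le C\tau$ on $W$. Thus $\|B-Aa\|\le C^D\tau$.

Lemma B.2 and $f\ge c$ give $\|A^{-1}\|\le C^D$. For small $\tau$ it follows that $\|\widehat A^{-1}\|\le 2\|A^{-1}\|$. Since $\widehat A^{-1}\widehat B-a=\widehat A^{-1}(\widehat B-\widehat Aa)$, we obtain
$$\sup_W|\hat f-f|\le C^D\tau.$$
In particular, $\hat f\ge c/2$ on $W$, so $\hat\lambda$ is positive.

**The quadrature.** Replacing $\hat f$ by $f$ changes $\int\psi\,d\hat\lambda$ by at most $C^D\tau\sup_W|\psi|$. What remains is the empirical mean of $\mathbf 1_W\psi/f$. This function has expectation $\int_S\psi$, and its total variation is at most $C(\sup_W|\psi|+\sup_W|\psi'|)$.

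With probability $0.995$, the empirical distribution function is within $C\tau$ of the true one. Integration by parts then bounds the error for all $\psi$ at once. So $\hat\lambda$ is a $C^D\tau$-quadrature, and $C^D\tau\le\zeta$ for small $\zeta$. ∎

### C.2 Proof of Lemma 3.4 (Warm Start)

Let $\psi_t(y)=e^{ty}\phi(y)$, and define
$$\mu(t)=\frac{\int_Sy\,\psi_t(y)\,dy}{\int_S\psi_t(y)\,dy},\qquad\hat\mu(t)=\frac{\int y\,\psi_t\,d\hat\lambda}{\int\psi_t\,d\hat\lambda}.$$
Both lie in $W$. The second is well defined because $\hat\lambda(W)\ge\alpha-\zeta>0$.

Apply the quadrature property to $(y-\hat\mu(t))\psi_t(y)$, whose $\hat\lambda$-integral is zero. Dividing by $\int_S\psi_t\ge ce^{-b|t|}$ gives
$$|\hat\mu(t)-\mu(t)|\le C\zeta e^{(2b+1)|t|}.\tag{6}$$

The derivative $\mu'(t)\ge0$ is the variance of $\mathcal N(t,1)$ conditioned on $S$. For $t\in W$ this law has density at most $C$, so $\mu'(t)\ge c$.

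For $\|w\|\le R$, put $t=\langle w,x\rangle$ and $G(w)=\mathbf 1_W(y)(\hat\mu(t)-y)\,x$. Then $\mathbb E_{\rm obs}\|G(w)\|^2\le Cd$. Since $\mathbb E_{\rm obs}[y\mid x,\,y\in W]=\mu(m)$,
$$\langle\mathbb E_{\rm obs}G(w),w-w^\star\rangle=\mathbb E_{\rm obs}\big[\mathbf 1_W(y)(\mu(t)-\mu(m))(t-m)\big]+\mathbb E_{\rm obs}\big[\mathbf 1_W(y)(\hat\mu(t)-\mu(t))(t-m)\big].$$
The first integrand is nonnegative, so Fact B.1(3) bounds the first term below by $c\|w-w^\star\|^2$. By (6), Cauchy–Schwarz and Assumption 2, the second term is at most $C\zeta\|w-w^\star\|$ in absolute value. The sum is thus at least $c_1\|w-w^\star\|^2-C\zeta^2$ for some constant $c_1>0$.

Start at $w_1=0$. Let $w_{i+1}$ be the projection of $w_i-G(w_i)/(c_1(i+1))$ onto the ball of radius $R$, using a fresh sample at each step. The mean squared errors $e_i=\mathbb E\|w_i-w^\star\|^2$ satisfy
$$e_{i+1}\le\frac{i-1}{i+1}\,e_i+\frac{C\zeta^2}{i+1}+\frac{Cd}{(i+1)^2}.$$
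Multiplying by $i(i+1)$ and summing gives $e_{n+1}\le C(\zeta^2+d/n)$. Markov's inequality completes the proof. ∎

### C.3 Proof of Proposition 3.5 (Extrapolation)

**The expansion.** Put $\theta=r/(1+r)$ and $E=e^{\Delta^2/(2\nu)}$. The choice of $r$ gives $\frac1{4\theta}-\frac12=\frac1{2\nu}$. By the Hermite generating function,
$$\frac{\phi(s-\Delta)}{g(s)}=\sqrt{1+r}\;e^{-\Delta^2/2}\,e^{s\Delta-\theta s^2/2}=\sum_{j\ge0}a_js^j,$$
where
$$a_j=\sqrt{1+r}\;e^{-\Delta^2/2}\,\frac{\theta^{j/2}\,\mathrm{He}_j(\Delta/\sqrt\theta)}{j!}.$$
From (3) and the bound on Gaussian moments,
$$|a_j|\le\frac{2E\,\theta^{j/2}}{\sqrt{j!}},\qquad\int|s|^jg(s)\,ds\le(1+r)^{j/2}\sqrt{j!}.\tag{7}$$
Since $\theta(1+r)=r$, it follows that
$$\int\Big|\phi(s-\Delta)-g(s)\sum_{j<N}a_js^j\Big|\,ds\le2E\sum_{j\ge N}r^{j/2}=\frac{2E\,r^{N/2}}{1-\sqrt r}.\tag{8}$$

**The coefficients.** Write $v=v_{2N}$ and $H_t=\int_Sv(y-t)v(y-t)^\top dy$. For $y\in W$ we have $|y-t|\le U$. Also $2+|t|\le U$. The quadrature property and Lemma B.2 give
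$$\|\widehat H_t-H_t\|\le\zeta U^{CN},\qquad\|H_t^{-1}\|\le U^{CN}.$$
For $C_1$ large enough, therefore, $\|\widehat H_t^{-1}\|\le2\|H_t^{-1}\|$.

Let $a=(a_j)_{j<2N}$ and $\mathrm{rem}(s)=\sum_{j\ge2N}a_js^j$. By (7), $\|a\|\le CE$. Because $N\ge2rU^2$ and $\theta\le r$, the numbers $(\sqrt\theta\,U)^j/\sqrt{j!}$ at least halve at each step once $j\ge2N$. Using $(2N)!\ge N!^2$, we get
$$|\mathrm{rem}(s)|\le\frac{4E\,r^NU^{2N}}{N!}\qquad\text{for }|s|\le U.$$

By (2), $\int_{S^\star}K_{x,y}(z)\phi(y-m)\,dy=g(z-t)\sum_{j<N}\bar a_j(z-t)^j$, where
$$\bar a=\widehat H_t^{-1}\int_Sv(y-t)\,\frac{\phi(y-t-\Delta)}{g(y-t)}\,dy=\widehat H_t^{-1}\Big(H_ta+\int_Sv(y-t)\,\mathrm{rem}(y-t)\,dy\Big).$$
Subtracting $a=\widehat H_t^{-1}\widehat H_ta$ yields
$$\|\bar a-a\|\le E\,U^{CN}\Big(\zeta+\frac{r^N}{N!}\Big).$$
By (7), replacing $a_j$ by $\bar a_j$ in (8) costs at most $C^N\sqrt{N!}\,\|\bar a-a\|$. This proves the first claim.

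**The size.** For $y\in W$ we have $\|\widehat H_t^{-1}v(y-t)\|\le U^{CN}$ and $1/g(y-t)\le4e^{(y-t)^2/2}$. Moreover, $g^2\le g$ and $\int s^{2j}g(s)\,ds\le4^jj!$. Together with $1+z^2\le1+2T^2+2(z-t)^2$, these give
$$\|g(\cdot-t)\,(\cdot-t)^j\|_*\le U^{CN}\sqrt{N!}\qquad\text{for }j<N.$$
Summing over $j$ proves the second claim. ∎

### C.4 Putting Everything Together

Condition on the success of Phases I and II, which has probability at least $0.98$. The mean of $\widehat{\mathcal Q}$ is the measure
$$\frac1{\alpha^\star}\,\mathcal D(dx)\Big(\int_{S^\star}K_{x,y}(z)\phi(y-m)\,dy\Big)dz.$$
Proposition 3.5 compares it with $\mathcal P/\alpha^\star$ where $|t|\le T$. Elsewhere it vanishes.

For the fluctuations, $\int F\,d\widehat{\mathcal Q}$ is an average of i.i.d. terms bounded by $\|K_{x_i,y_i}\|_*$. The density of $\widehat{\mathcal Q}_y$ is an average of i.i.d. elements of the Hilbert space with norm $\|\cdot\|_*$. In both cases the variance is at most $\mathbb E_{\rm obs}\|K_{x,y}\|_*^2/n_3$. Consequently, each of
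$$\Big|\widehat{\mathcal Q}(\mathbb R^{d+1})-\frac1{\alpha^\star}\Big|,\qquad\Big\|\widehat{\mathcal Q}_y-\frac{\mathcal P_y}{\alpha^\star}\Big\|_1,\qquad\Big|\int F\,d\widehat{\mathcal Q}-\frac{\mathbb EF}{\alpha^\star}\Big|$$
has expectation at most
$$\mathcal E=\frac1\alpha\Big(\mathcal B\;\mathbb Ee^{\Delta^2/(2\nu)}+\Pr[|t|>T]+U^{C_1N}\sqrt{\frac{N!\,\mathcal V}{n_3}}\Big),$$
where
$$\mathcal V=\mathbb E\Big[\mathbf 1\{|t|\le T\}\int_We^{(z-t)^2}\phi(z-m)\,dz\Big].$$

By Markov's inequality, all three are at most $100\,\mathcal E$ with probability $0.97$. Since $1\le1/\alpha^\star\le1/\alpha$, the normalized outputs then have error $O(\mathcal E)$ when $\mathcal E$ is small.

We now obtain $\mathcal E=O(\varepsilon)$ within the claimed sample sizes, with $\gamma$ replaced by a fixed multiple of itself. Rescaling $\gamma$ and then $\varepsilon$ gives the theorem.

**Variant (a).** Put $\kappa_1=(1+\gamma)\kappa$, and choose
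$$\eta=\varepsilon^\gamma,\qquad\zeta=\varepsilon^{1+\gamma},\qquad\nu=(\sigma^2+\beta^2)\eta^2,\qquad N=\lceil1/\gamma\rceil,\qquad T=\sqrt{2\kappa_1L}.$$
Then $U^{C_1N}$ is polynomial in $L$, and $r\le C\varepsilon^{2\gamma}$. For small $\varepsilon$, the hypotheses of Lemma 3.4 and Proposition 3.5 hold, and $\mathcal B=O(\varepsilon)$.

From $\Delta^2\le2(\Delta-\mathbb E\Delta)^2+2\beta^2\eta^2$ we get $\mathbb Ee^{\Delta^2/(2\nu)}\le2e$. Next use $t^2\le(1+\gamma/4)m^2+C\Delta^2$ and Hölder's inequality with exponent $1+\gamma/4$. The factor involving $m$ is bounded by (1), because $(1+\gamma/4)^2<1+\gamma$. The factor involving $\Delta$ is bounded because $\nu\to0$. Thus
$$\mathbb E\exp\Big(\frac{t^2}{2\kappa_1}+\frac{\Delta^2}{2\gamma}\Big)\le C.\tag{9}$$
In particular, $\Pr[|t|>T]\le C\varepsilon$.

To bound $\mathcal V$, note that $(z-m)^2\ge(1-\gamma)(z-t)^2-\Delta^2/\gamma$. For $z\in W$, this gives
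$$e^{(z-t)^2}\phi(z-m)\le C\exp\Big(\frac{(1+2\gamma)t^2}2+\frac{\Delta^2}{2\gamma}\Big).$$
By (9),
$$\mathcal V\le C\exp\Big(\frac{T^2}2\max\Big\{0,\ 1+2\gamma-\frac1{\kappa_1}\Big\}\Big)\le C\varepsilon^{-(p-2)-5\kappa\gamma}.$$
So $n_3=\lceil\varepsilon^{-p-(5\kappa+1)\gamma}\rceil$ gives $\mathcal E=O(\varepsilon)$. Phase I uses $O(\varepsilon^{-4\gamma}(\varepsilon^{-2}+\sqrt k\,\varepsilon^{-3/2}))$ samples, and Phase II uses $O(d\,\varepsilon^{-2\gamma})$.

**Variant (b).** Here $t=0$ and $\Delta=m$. Choose
$$T=0,\qquad\nu=\kappa_1,\qquad N=\Big\lceil\frac{2L}{\log(1+2/\kappa_1)}\Big\rceil,\qquad\zeta=\frac{\varepsilon\,U^{-C_1N}}{\sqrt{N!}},\qquad n_3=\lceil\zeta^{-2}\rceil.$$
Now $U$ and $r=(1+2/\kappa_1)^{-1}$ are constants, and $r^{N/2}\le\varepsilon$. For small $\varepsilon$, Proposition 3.5 applies and gives $\mathcal B=O(\varepsilon)$. By (1), $\mathbb Ee^{\Delta^2/(2\nu)}\le C$. Also $\mathcal V\le C$ and $\Pr[|t|>T]=0$. Hence $\mathcal E=O(\varepsilon)$.

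Concavity of the logarithm gives $\log(1+2/\kappa_1)\ge\log(1+2/\kappa)/(1+\gamma)$. Therefore
$$\log\zeta^{-2}=(1+o(1))\,N\log N\le(1+\gamma+o(1))\log\Xi.$$
With Lemma 3.3, the total number of samples is $\Xi^{O(\gamma)}(\Xi+\sqrt k\,\Xi^{3/4})$.

**Running time.** The algorithm forms sums over samples or pairs of samples, takes gradient steps, and solves linear systems of order $O(\log n)$. The total mass of $K_{x,y}$ is a finite combination of Gaussian moments. All of this takes $\mathrm{poly}(n,d)$ operations. ∎

## D Detailed Proof of the Lower Bound (Theorem 3.2)

We use Le Cam's method. Suppose two models, or two mixtures of models, have survival probabilities more than $2\varepsilon$ apart. If their laws on $n$ samples are within total variation distance $1/2$, then $n$ samples do not suffice.

Call a pair $(\pi,S^\star)$ *admissible* if:

- $\pi$ is a symmetric law on $\mathbb R$ with $\pi\ge\frac14\mathcal N(0,\kappa/4)$ and $\int e^{m^2/(2\kappa)}d\pi\le\sqrt2$;
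- $S^\star\subseteq[-1,1]$ is a union of at most $k$ intervals, with $|S^\star|\ge1$.

Given a unit vector $u$, draw $m\sim\pi$ and $z\sim\mathcal N(0,I-uu^\top)$ independently, and set
$$w^\star=Ru,\qquad x=\frac mR\,u+\frac\sigma2\,z.\tag{10}$$

**Lemma D.1.** *There is $c_0=c_0(\sigma,R)>0$ such that, for $\alpha,\rho\le c_0$, every admissible pair and every $u$ give a model satisfying Assumptions 1–3.*

*Proof.* The features are centered. For a unit vector $v$, Cauchy–Schwarz gives $\langle v,x\rangle^2\le m^2/R^2+\sigma^2Z^2/4$, where $Z$ is a standard Gaussian independent of $m$. Hence $\mathbb Ee^{\langle v,x\rangle^2/\sigma^2}\le\sqrt2\cdot\sqrt2=2$.

A point with signal $m$ survives with probability at least $\phi(|m|+1)$. Since $\pi\ge\frac14\mathcal N(0,\kappa/4)$, both $\alpha^\star$ and $\mathbb E_{\rm obs}\,m^2$ are bounded below in terms of $\kappa$. Finally,
$$\mathbb E_{\rm obs}[xx^\top]=\frac{\mathbb E_{\rm obs}\,m^2}{R^2}\,uu^\top+\frac{\sigma^2}4(I-uu^\top).\qquad∎$$

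To check admissibility, we will use $\int e^{m^2/(2\kappa)}\phi_s(m)\,dm=(1-s/\kappa)^{-1/2}$ and $(3/4)^{-1/2}+\frac14<\sqrt2$.

### D.1 Dependence on the Accuracy

**Lemma D.2.** *At least $c\varepsilon^{-2}$ samples are needed, and at least $\varepsilon^{-(1+\kappa)+o(1)}$.*

*Proof.* Fix $u$ and $S^\star=[-1,1]$. Let $\delta=C\varepsilon$ for a large constant $C$. Compare $\pi_0=\mathcal N(0,\kappa/4)$ with $\pi_1=(1-\delta)\pi_0+\delta\pi'$, for two choices of $\pi'$. In both cases $\pi_1$ is admissible, and the survival probabilities under $\pi'$ and $\pi_0$ differ by at least a constant. Those under $\pi_1$ and $\pi_0$ then differ by more than $2\varepsilon$.

First take $\pi'=\mathcal N(0,\kappa/8)$. Since $d\pi'/d\pi_0\le\sqrt2$, the observed laws have likelihood ratio $1+O(\delta)$. Their $\chi^2$-divergence is $O(\delta^2)$, which gives the first bound.

Next take $\pi'$ uniform on $\{\pm M\}$, where $M^2=2\kappa\log(1/(4\delta))$. These signals survive with probability at most $e^{-(M-1)^2/2}\le(4\delta)^\kappa e^M$. The observed laws are therefore within $C\delta^{1+\kappa}e^M=\varepsilon^{1+\kappa-o(1)}$ in total variation, which gives the second bound. ∎

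### D.2 Dependence on the Number of Intervals

**Lemma D.3.** *At least $c\sqrt k\,\varepsilon^{-3/2}$ samples are needed.*

*Proof.* Let $\delta=C\varepsilon$ for a large constant $C$. If $k<4/\delta$, Lemma D.2 suffices. Otherwise $k'=\lfloor k/2\rfloor\ge1/\delta$.

The null model is $(\mathcal N(0,\kappa/4),[-1,1])$ with a fixed $u$. Cut $[-1,1]$ into $k'$ cells of equal observed probability. Identify each cell, through its distribution function, with a circle of length $1$. Independently in each cell, delete a uniformly random arc of length $\delta$.

The remaining set $S^\star$ has at most $2k'$ intervals and is admissible for small $\delta$. Its survival probability is exactly $1-\delta$ times that of the null model. One sample has likelihood ratio $\mathbf 1_{S^\star}(y)/(1-\delta)$.

Take two independent choices of the arcs, with overlap $O_i$ in cell $i$. Under the null, their likelihood ratios have inner product $1+\frac1{k'}\sum_iZ_i$, where $Z_i=(O_i-\delta^2)/(1-\delta)^2$. Since $0\le O_i\le\delta$ and $\mathbb EO_i=\delta^2$,
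$$\mathbb EZ_i=0,\qquad|Z_i|\le4\delta,\qquad\mathbb EZ_i^2\le16\delta^3.$$
Let $n\le\sqrt{k'}\,\delta^{-3/2}/8$, so that $4n\delta/k'\le1$. Using $e^s\le1+s+s^2$ for $|s|\le1$, the divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac1{k'}\sum_iZ_i\Big)^n\le\big(\mathbb Ee^{nZ_1/k'}\big)^{k'}\le e^{16n^2\delta^3/k'}\le e^{1/4}.$$
So the total variation distance is below $1/2$. ∎

### D.3 Dependence on the Dimension

For a probability density $q(m,y)$ on $\mathbb R\times[-1,1]$, define a law $\mathsf Q^n[q]$ on $n$ samples as follows. Draw one uniformly random unit vector $u$. Then draw $n$ independent pairs $(m,y)\sim q$, and form each $x$ by (10) with a fresh $z$. Let $\omega(m,y)=\frac12\phi_{\kappa/2}(m)$.

**Lemma D.4 (Hidden Direction).** *Fix $\gamma\in(0,1)$ and $B\ge1$, and let $J=\lceil12/\gamma\rceil$. Suppose that $\iint q^2/\omega\le B$, that $\iint\tilde q^{\,2}/\omega\le B$, and that*
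$$\int m^j\big(q(m,y)-\tilde q(m,y)\big)\,dm=0\qquad\text{for all }y\text{ and all }0\le j\le J.$$
*Then $d_{\rm TV}(\mathsf Q^n[q],\mathsf Q^n[\tilde q])\le0.1$ whenever $d\ge d_0(\gamma,B)$ and $n\le d^{1-\gamma}$.*

*Proof.* Let $\Omega=\mathcal N(0,\sigma^2I/4)\otimes\mathrm{Unif}[-1,1]$. Given $u$, a sample generated from $q$ has density $\ell_u(x,y)=(q/\omega)(R\langle u,x\rangle,y)$ with respect to $\Omega$. Define $\tilde\ell_u$ in the same way, and put $\psi_u=\ell_u-\tilde\ell_u$.

We have $\|\psi_u\|_{L^2(\Omega)}^2\le2B$. For each $y$, the Hermite expansion of $\psi_u$ in the variable $2\langle u,x\rangle/\sigma$ has no term of degree at most $J$. By (4),
$$|\langle\psi_u,\psi_{u'}\rangle_{L^2(\Omega)}|\le2B\,|\langle u,u'\rangle|^{J+1}.$$

Change the samples from $q$ to $\tilde q$ one at a time. At a given step, let $X$ denote the other $n-1$ samples. The joint law of $(u,X)$ is the same before and after the step. Draw $u'$ from the posterior of $u$ given $X$, conditionally independently of $u$. The total variation distance across the step is
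$$\frac12\,\mathbb E\big\|\mathbb E[\psi_u\mid X]\big\|_{L^1(\Omega)}\le\frac12\big(\mathbb E\langle\psi_u,\psi_{u'}\rangle_{L^2(\Omega)}\big)^{1/2}\le\frac12\big(2B\,\mathbb E|\langle u,u'\rangle|^{J+1}\big)^{1/2}.\tag{11}$$

To bound the overlap, consider a reference law for $(u,X,u')$. Under it, $X\sim\Omega^{n-1}$ is independent of $u$, and $u'$ is drawn from $X$ by the same rule as before (arbitrarily where the posterior is undefined). Then $u$ and $u'$ are independent.

The density of the true law with respect to the reference is a product of $n-1$ factors $\ell_u$ or $\tilde\ell_u$. Its second moment is at most $B^n$. Cauchy–Schwarz and concentration on the sphere give
$$\Pr\big[|\langle u,u'\rangle|>d^{-\gamma/4}\big]\le\big(2B^ne^{-d^{1-\gamma/2}/2}\big)^{1/2}\le d^{-3}$$
for large $d$, because $n\le d^{1-\gamma}$.

By the choice of $J$, it follows that $\mathbb E|\langle u,u'\rangle|^{J+1}\le2d^{-3}$. Summing (11) over the $n\le d$ steps gives at most $\sqrt{B/d}$. ∎

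**Lemma D.5.** *Fix $\gamma\in(0,1/3)$. For small $\varepsilon$, at least $\min\{d,\Xi\}^{1-3\gamma}$ samples are needed.*

*Proof.* By Lemma D.2, we may assume that $d$ exceeds any given constant. Take $S^\star=[-1,1]$, and put
$$\kappa'=(1-\gamma)\kappa,\qquad r=\frac{\kappa'}{2+\kappa'},\qquad\theta=\frac r{1+r},\qquad c_1=\frac{\sqrt\gamma}6,\qquad c_2=\frac{c_1}{2\sqrt{2+\kappa'}}.$$
Let $N=\Theta(L)$ be the largest even integer with $r^{N/2}\ge\varepsilon^{1-\gamma}$.

**Two signal laws.** Define
$$h(m)=c_2\,\frac{\mathrm{He}_N(m/\sqrt\theta)}{\sqrt{N!}}\,\phi_r(m).$$
Since $\frac1{2r}-\frac1{4\theta}=\frac1{2\kappa'}$, inequality (3) gives $|h|\le\frac{c_1}2\phi_{\kappa'}$. By (5), the integral $I=\int h$ satisfies
$$\frac1{12}\ \ge\ I=c_2\,r^{N/2}\,\frac{(N-1)!!}{\sqrt{N!}}\ \ge\ \frac{c_2\,\varepsilon^{1-\gamma}}{\sqrt N}.$$
Set
$$\pi_0=(1-c_1)\phi_{\kappa/4}+c_1\phi_{\kappa'},\qquad\pi_1=\frac{\pi_0+h}{1+I}.$$
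Both are symmetric densities that dominate $\frac14\phi_{\kappa/4}$. Both integrate $e^{m^2/(2\kappa)}$ to at most $(3/4)^{-1/2}+\frac32c_1\gamma^{-1/2}<\sqrt2$. So both are admissible.

**The perturbation nearly vanishes on $S^\star$.** We have $\phi_r(m)\phi(y-m)=(1+r)^{-1/2}\phi(y)e^{my}\phi_\theta(m)$. By (5),
$$e_j(y):=\int m^jh(m)\phi(y-m)\,dm=\frac{c_2\,\theta^{N/2}\phi(y)}{\sqrt{(1+r)N!}}\ \frac{d^j}{dy^j}\Big(y^Ne^{\theta y^2/2}\Big).$$
Let $J=\lceil12/\gamma\rceil$. For $j\le J$ and $|y|\le1$, the derivative is at most $CN^J$ in absolute value. As $\theta<1/2$, this gives
$$|e_j(y)|\le C/\sqrt{N!}.\tag{12}$$
The two survival probabilities are related by $\alpha_1=(\alpha_0+\int_{-1}^1e_0)/(1+I)$. Hence
$$\alpha_0-\alpha_1\ge cI-C/\sqrt{N!}>2\varepsilon$$
for small $\varepsilon$.

**Matching moments exactly.** The observed density of $(m,y)$ in model $i$ is $q_i=\pi_i(m)\phi(y-m)/\alpha_i$. Fix bounded functions $\chi_0,\dots,\chi_J$ supported on $[-1,1]$ with $\int m^i\chi_j(m)\,dm=\mathbf 1\{i=j\}$ for $i,j\le J$. The dual basis of the monomials will do. Define
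$$\tilde q(m,y)=\frac1{\alpha_0}\Big[(\pi_0+h)(m)\,\phi(y-m)-\sum_{j\le J}e_j(y)\chi_j(m)\Big].$$
By construction, $\int m^j(\tilde q-q_0)\,dm=0$ for all $y$ and all $j\le J$. In particular, $\tilde q$ integrates to $1$.

On $[-1,1]^2$ we have $(\pi_0+h)(m)\phi(y-m)\ge c$. So (12) gives $\tilde q/q_1=1+O(1/\sqrt{N!})$ uniformly. Thus $\tilde q$ is a probability density with $\chi^2(\tilde q\,\|\,q_1)\le C/N!$. By data processing,
$$d_{\rm TV}(\mathsf Q^n[\tilde q],\mathsf Q^n[q_1])\le0.1\qquad\text{for }n\le cN!.$$

**Hiding the direction.** Both $q_0$ and $\tilde q$ are at most $C\exp(-\frac{m^2}{2\kappa}-\frac{m^2}2+|m|)$. Since $1/\omega\le Ce^{m^2/\kappa}$, they satisfy the hypotheses of Lemma D.4 with a constant $B$. Therefore
$$d_{\rm TV}(\mathsf Q^n[q_0],\mathsf Q^n[q_1])\le0.2\qquad\text{for }n\le\min\{d^{1-\gamma},\,cN!\}.$$

Finally, concavity gives $\log(1/r)=\log(1+2/\kappa')\le\log(1+2/\kappa)/(1-\gamma)$. So
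$$\log N!=(1+o(1))\,N\log N\ge\big((1-\gamma)^2-o(1)\big)\log\Xi,$$
and $cN!\ge\Xi^{1-3\gamma}$ for small $\varepsilon$. ∎

*Proof of Theorem 3.2.* Apply Lemmas D.2 and D.3, and Lemma D.5 with $\gamma/6$ in place of $\gamma$. For small $\varepsilon$, the sample size must be at least the $(1-\gamma/2)$-th power of each of the three terms of $\Psi$. It is therefore at least $(\Psi/3)^{1-\gamma/2}$. Since $\Psi\ge\varepsilon^{-2}$, this exceeds $\Psi^{1-\gamma}$ for small $\varepsilon$. ∎
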